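# Minimax rates for coefficient function derivatives in varying coefficient models with a Hölder smooth design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a varying coefficient model with a $d$-dimensional index and a fixed number $p$ of bounded covariates. The coefficient function of interest has Hölder smoothness $s$, and the others have smoothness $\beta\le s$. The density-weighted conditional second moment matrix of the covariates is uniformly positive definite and has smoothness $t>0$. We find an explicit exponent $r_*$ such that, when these smoothness values are known, a derivative of order $|\nu|<s$ can be estimated at an interior point with mean squared error $n^{-2r_*(1-|\nu|/s)}$, up to logarithmic factors. This rate is minimax, up to logarithmic factors, once $p$ reaches an explicit bound depending on $(d,s,\beta,t)$. The exponent has infinitely many phases. The first is the oracle rate and the second is the rate known for heterogeneous treatment effects. The others are governed by chains of neighboring observations at several distances. Three covariates suffice for optimality in the first three phases.

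**Keywords:** varying coefficient model; derivative estimation; minimax rate; design smoothness; higher order influence function

**Mathematics Subject Classification:** 62G05, 62G08, 62C20

## 1. Introduction

Varying coefficient models [1] let the effect of each covariate change with an index variable, and these effects need not be equally smooth. Fan and Zhang [2] studied a coefficient function with four derivatives when the others have only two. Their two-step estimator attains the oracle rate, that is, the rate available when the other functions are known. The proof assumes that the conditional second moments of the covariates are twice differentiable in the index.

Derivatives of coefficient functions describe marginal effects and curvature. Huo, Wang and Zhou [3] estimated them under unequal smoothness by applying the weighted difference quotients of [4] to the two-step estimator. They retained the smoothness condition on the design and obtained bounds for bias and variance. This leaves a basic question: how accurately can a derivative of one coefficient function be estimated, given its own smoothness, that of the other functions and that of the design? The minimax theory for a single regression function [5], or for the total risk of all coefficients [6], does not answer it.

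The closest results concern heterogeneous treatment effects, where the covariates are an intercept and a treatment indicator. Kennedy et al. [7] found the minimax rate when the index density can be estimated accurately enough. Gao and Han [8] treated designs without smoothness. Hou and Li [9] settled the exponents for a uniform density and for a density that is only bounded above and below, and they left Hölder densities as an open problem. The same difficulty appears in the work of Robins et al. [10, 11]: their higher order estimators slow down when the design has little smoothness, and they prove no matching lower bound in that range.

In this paper, we answer the question for all values of $(d,s,\beta,t)$, provided that the number of covariates is large enough. The upper bound holds for every $p$. The lower bound needs $p\ge K_*+1$ in the phases $K_*=0,1,2$, and a larger explicit $p$ in later phases. It holds even if the index is known to be uniform. In particular, for $p\ge3$ we find the exact design smoothness below which the rate of [7] becomes unattainable. To our knowledge, matching bounds beyond that point were not previously known for a design of positive smoothness.

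The estimator builds on the truncated higher order corrections of [10, 11]; see also [12] for multiresolution truncation. We truncate both the design factors and their partial products by frequency, using standard Littlewood–Paley tools [13]. The lower bound matches density-weighted moments, as was done for rough designs in [9, 14]. Its new ingredients are a correction that moves through successively coarser scales and a use of the signed de Finetti representation [15] that leaves the second moments of the design unchanged.

Section 2 gives the model and the exponent. Section 3 constructs the estimator, and Section 4 establishes its optimality. Section 5 concludes, and the proofs are in the Appendix.

## 2. The model and the rate exponent

### 2.1. Assumptions

We observe $n$ independent copies of $(U,X,Y)$, where $U\in[0,1]^d$ has density $f$, $X\in\mathbb R^p$ and

$$Y=\sum_{j=1}^p a_j(U)X_j+\varepsilon. \tag{2.1}$$

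Write $a=(a_1,\dots,a_p)^T$ and $\Gamma(u)=f(u)E(XX^T\mid U=u)$. Let $C^\tau$ be the usual Hölder space; for integer $\tau$, the derivatives of order $\tau-1$ are Lipschitz. Fix $0<\beta\le s$, $t>0$ and $L\ge4p$.

- (A1) $f\le L$, $|X|\le L$, $E(\varepsilon\mid U,X)=0$ and $E(\varepsilon^2\mid U,X)\le L$.
- (A2) $\Gamma(u)\succeq L^{-1}I$ for all $u$, and each entry of $\Gamma$ has $C^t$ norm at most $L$.
- (A3) $\|a_p\|_{C^s}\le L$, and $\|a_j\|_{C^\beta}\le L$ for $j<p$.

Fix $u_0\in(0,1)^d$ and a multi-index $\nu$ with $0\le|\nu|<s$. The minimax risk is

$$\mathcal R_n=\inf_{\hat T}\sup E\{\hat T-\partial^\nu a_p(u_0)\}^2,$$

with the supremum over all laws satisfying (A1)–(A3). Constants $c,C>0$ depend only on the fixed quantities above, and all statements are for sufficiently large $n$.

### 2.2. The exponent

Put $\Lambda_0=0$. For $K\ge1$, let $\Lambda_K$ be the maximum of $y_1+\dots+y_K$ subject to

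$$y_1\ge\dots\ge y_K\ge0,\qquad \beta y_k+ty_1+t\sum_{j<k}y_j\le1\quad(1\le k\le K). \tag{2.2}$$

Define

$$s_0=\frac{ds}{2s+d},\qquad r_K=\frac{K+1}{2+d/s+d\Lambda_K},\qquad r_*=\min_{K\ge0}r_K. \tag{2.3}$$

The minimum exists because (2.2) gives $\Lambda_K\le1/t$. Let $K_*$ be the smallest minimizer. The oracle exponent is $r_0=s/(2s+d)$, and $r_1=2/\{2+d/s+d/(\beta+t)\}$ is the exponent of [7] for propensity smoothness $t$.

**Proposition 1.** *Let $\rho=(1-t/\beta)_+$. For $K\ge1$,*

$$\Lambda_K=\max_{1\le J\le K}\frac{J+\rho+\rho^2+\dots+\rho^{K-J}}{\beta+Jt}. \tag{2.4}$$

*Moreover, $K_*=0$ if and only if $\beta+t\ge s_0$, and $K_*=1$ if and only if*

$$(1-2t/\beta)s_0\le\beta+t<s_0. \tag{2.5}$$

*In the remaining case $r_2<r_1<r_0$. If $\beta<s_0$, then $K_*\to\infty$ as $t\to0$.*

The exponent $r_K$ corresponds to chains of $K+1$ observations. At accuracy $\eta$, their successive distances are of order $\eta^{y_1},\dots,\eta^{y_K}$.

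**Table 1.** The first phases for $d=4$, $s=4$ and $\beta=1/2$.

| $t$ | $1$ | $1/4$ | $1/10$ | $1/20$ |
|---|---|---|---|---|
| $K_*$ | 0 | 1 | 2 | 3 |
| $r_*$ | 0.333 | 0.240 | 0.200 | 0.176 |

## 3. Derivative estimation

### 3.1. Estimation approach

Put

$$\eta=n^{-r_*},\qquad b=\eta^{1/s},\qquad h_j=2^{-j}n^{-1/d},\qquad c_1=\frac{\min(t,1)}{4d},\qquad k_0=\lceil1/c_1\rceil .$$

Take disjoint subsamples $S_0,\dots,S_{k_0+1}$ of size $n_1=\lfloor n/(k_0+2)\rfloor$. From now on, a subscript $i$ on $U,X,Y$ refers to an observation.

Use $S_0$ to form a histogram estimate of $\Gamma$ with bin side of order $n^{-1/(4d)}$. Let $\hat\Gamma$ be the nearest member, in supremum norm, of a finite $n^{-1}$-net of the class in (A2). Bernstein's inequality gives

$$\|\hat\Gamma-\Gamma\|_\infty\le Cn^{-c_1} \tag{3.1}$$

with probability at least $1-Cn^{-2}$.

Choose smooth cutoffs $\chi_0,\chi_1$ supported in $(0,1)^d$, with $\chi_0=1$ near $u_0$ and $\chi_1=1$ on the support of $\chi_0$. Set $\Omega=\hat\Gamma^{-1}$ and $\gamma=\chi_1(I-\Gamma\Omega)$. Given $S_0$, the matrix-valued measures

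$$\hat\gamma^{(k)}=\chi_1I\,du-\frac1{n_1}\sum_{i\in S_k}\chi_1(U_i)X_iX_i^T\Omega(U_i)\,\delta_{U_i},\qquad1\le k\le k_0,$$

are independent and unbiased for $\gamma\,du$.

Let $\varphi$ be smooth and even, equal to one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Let $\Delta_j$ be the Fourier multiplier with symbol $\varphi_0(\xi)=\varphi(h_0\xi)$ for $j=0$, and $\varphi_j(\xi)=\varphi(h_j\xi)-\varphi(h_{j-1}\xi)$ for $j\ge1$. The kernels $\check\varphi_j$ have uniformly bounded $L_1$ norms. For $j\ge1$ all their moments vanish, so

$$\|\Delta_jg\|_\infty\le Ch_j^\tau\|g\|_{C^\tau}\qquad(j\ge1). \tag{3.2}$$

A *path* of length $k$ is a sequence $\pi=((z_1,x_1),\dots,(z_k,x_k))$ of pairs of nonnegative integers, with $x_0=0$. We require that, for each $j$, the two largest of $x_{j-1},z_j,x_j$ differ by at most 3. Write $\pi|j$ for the first $j$ steps, and put

$$A_\pi=\prod_{j:z_j>0}h_{z_j}^t.$$

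A path is *retained* if $k\le k_0$ and

$$h_{x_j}^\beta A_{\pi|j}\ge\eta\quad\text{for every }j\text{ with }x_j>0. \tag{3.3}$$

The empty path is retained. Starting from the derivative kernel

$$\hat W_\emptyset(u)=\psi(u)=b^{-d-|\nu|}(\partial^\nu\check\varphi)\{(u_0-u)/b\}\,e_p,$$

define

$$\hat W_\pi=\Delta_{x_k}\big[(\Delta_{z_k}\hat\gamma^{(k)})\,\hat W_{\pi|k-1}\big]. \tag{3.4}$$

The estimator is the projection onto $[-L,L]$ of

$$\sum_{\pi\text{ retained}}\hat T_\pi,\qquad \hat T_\pi=\frac1{n_1}\sum_{i\in S_{k_0+1}}\chi_0(U_i)Y_iX_i^T\Omega(U_i)\hat W_\pi(U_i). \tag{3.5}$$

### 3.2. Asymptotic properties

**Theorem 1.** *For every $p$, uniformly under (A1)–(A3), the estimator (3.5) has mean squared error at most*

$$C(\log n)^C\,n^{-2r_*(1-|\nu|/s)}.$$

*If $\beta+t\ge s_0$, the logarithmic factor can be omitted.*

With few covariates, a determinant eliminates the other coefficient functions using only $p$ observations at a time. This gives a second estimator, described in Appendix A3.

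**Theorem 2.** *Suppose that $p\ge2$ and $\beta,t\le1$. With $r=\min_{0\le K\le p-1}r_K$,*

$$\mathcal R_n\le C(\log n)^C\,n^{-2r(1-|\nu|/s)}.$$

## 4. Minimax optimality

Call $K\ge0$ a *record* if $r_K<r_j$ for all $j<K$. In particular, $K_*$ is a record. For a record $K$, put $p_K=K+1$ if $K\le2$. If $K\ge3$, put $p_K=2^d(K+1)m_K$, where $m_K$ is the smallest positive integer with

$$2m_K-1\ge\frac{1-r_K/r_0}{K(1-r_K/r_{K-1})}. \tag{4.1}$$

**Theorem 3.** *If $K$ is a record and $p\ge p_K$, then*

$$\mathcal R_n\ge c(\log n)^{-2K-4}\,n^{-2r_K(1-|\nu|/s)}.$$

*For $K=0$, the logarithmic factor can be omitted. The bound holds in the submodel where $U$ is uniform, $X$ takes finitely many values and $Y\in\{-1,1\}$.*

The following corollaries are immediate from Proposition 1 and Theorems 1–3. The first is the main result.

**Corollary 1.** *If $p\ge p_{K_*}$, then*

$$c(\log n)^{-C}\,n^{-2r_*(1-|\nu|/s)}\le\mathcal R_n\le C(\log n)^{C}\,n^{-2r_*(1-|\nu|/s)}. \tag{4.2}$$

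**Corollary 2.** *Let $p\ge2$.*

1. *The oracle rate $n^{-2(s-|\nu|)/(2s+d)}$ is attainable if and only if $\beta+t\ge s_0$.*
2. *Under (2.5), the bounds (4.2) hold with $r_*=r_1$.*
3. *If $\beta+t<(1-2t/\beta)s_0$ and $p\ge3$, then $\mathcal R_n$ exceeds $n^{-2r_1(1-|\nu|/s)}$ by a positive power of $n$.*

**Corollary 3.** *Let $p\in\{2,3\}$, and suppose that $\beta,t\le1$ or $d\le2$. Then (4.2) holds with $r_*$ replaced by $\min_{K\le p-1}r_K$.*

For the last corollary, note that $d\le2$ implies $s_0<1$, so $\beta,t<1$ outside the oracle phase.

**Remark 1.** Some condition on $p$ is necessary in Corollary 1. If $\beta,t\le1$ and $2\le p\le K_*$, Theorem 2 gives a strictly faster rate.

## 5. Conclusions

Under (A1)–(A3), $r_*$ is the best exponent for estimating a coefficient function and its derivatives that is valid for every fixed number of covariates. For $p\ge2$, the oracle rate is attainable exactly when $\beta+t\ge s_0$. Below that threshold, the rate depends on $\beta$ and $t$ only through their sum as long as (2.5) holds, which is always the case when $t\ge\beta/2$. For rougher designs and enough covariates, longer chains of observations determine the rate.

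Three limitations remain. We have not determined the exponent in general when $p<p_{K_*}$, and we do not claim that $p_K$ is minimal for $K\ge3$. The estimators use $(s,\beta,t,L)$, so data-driven tuning needs further work. Finally, the lower bound uses errors whose conditional variance is bounded but not constant.

## Appendix: Proofs

### A1. Proof of Proposition 1

Write $\Sigma_k=y_1+\dots+y_k$. If $\beta\le t$, the last constraint in (2.2) implies $\beta y_1+t\Sigma_K\le1$. Since $y_1\ge\Sigma_K/K$, we get $\Sigma_K\le K/(\beta+Kt)$. The constant vector attains this value.

Let $\beta>t$ and fix $y_1=y\le1/(\beta+t)$. Then

$$\Sigma_k\le\min\{\Sigma_{k-1}+y,\ \rho\Sigma_{k-1}+(1-ty)/\beta\}.$$

The right side increases with $\Sigma_{k-1}$. Taking equality at every step gives nonnegative, nonincreasing increments, and is therefore optimal. The resulting $\Sigma_K$ is piecewise affine in $y$, and its maximum is at one of the points $y=1/(\beta+Jt)$, $1\le J\le K$. There $y_1=\dots=y_J=y$ and $y_{J+i}=\rho^iy$. This proves (2.4).

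Since $\Lambda_K\le K\Lambda_1=K/(\beta+t)$, we have $K_*=0$ exactly when $\beta+t\ge s_0$. Otherwise $r_1<r_0$.

Put $\vartheta=\max(\rho,1/2)/(\beta+t)$. We have $\beta/(\beta+2t)\le\max(\rho,1/2)$ and

$$\frac J{\beta+Jt}-\Lambda_1=\frac{(J-1)\beta}{(\beta+Jt)(\beta+t)}.$$

Thus (2.4) gives $\Lambda_K\le\Lambda_1+(K-1)\vartheta$. The first inequality in (2.5) is equivalent to $\vartheta\le1/(r_1d)$, and then $r_K\ge r_1$ for all $K\ge1$. If it fails, then $\Lambda_2-\Lambda_1\ge\rho/(\beta+t)>1/(r_1d)$, so $r_2<r_1$.

Finally, as $t\to0$, $r_K\to(K+1)/(d/s_0+Kd/\beta)$. This is strictly decreasing in $K$ when $\beta<s_0$. ∎

### A2. Proof of Theorem 1

Because the estimator is clipped, we may condition on $S_0$ and assume (3.1). Then $\|\gamma\|_{C^t}\le C$ and $\|\gamma\|_\infty\le Cn^{-c_1}$. Also,

$$\|\psi\|_1\le Cb^{-|\nu|},\qquad\|\psi\|_2^2\le Cb^{-d-2|\nu|},\qquad|\langle\chi_0a,\psi\rangle-\partial^\nu a_p(u_0)|\le C\eta b^{-|\nu|}.$$

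By (3.3), all entries of a retained path are $O(\log n)$. Hence there are at most $(\log n)^C$ retained paths.

**Step 1: bias.** Define $W_\pi$ by (3.4) with $\gamma$ in place of $\hat\gamma^{(k)}$, and let $W$ be the sum over retained paths. By independence, the sum in (3.5) has mean $\langle\chi_0a,(I-\gamma)W\rangle$.

The function $\gamma W_\pi$ is the sum of $W_{\pi'}$ over all paths $\pi'$ that extend $\pi$ by one step. Indeed, $\sum_z\Delta_z\gamma=\gamma$ uniformly, and the Fourier supports force a term to vanish if one of its three levels exceeds both others by more than 3. For the first step we use $b\ge h_0$.

Let $\mathcal B$ be the set of paths that are not retained but extend a retained path by one step. It follows that

$$\psi-(I-\gamma)W=\sum_{\pi\in\mathcal B}W_\pi.$$

For a path of length $k$, we have

$$|\langle\chi_0a,W_\pi\rangle|\le Cb^{-|\nu|}n^{-c_1k}.$$

If $x_k>0$, moving $\Delta_{x_k}$ onto $\chi_0a$ and using (3.2) also gives

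$$|\langle\chi_0a,W_\pi\rangle|\le Cb^{-|\nu|}h_{x_k}^\beta A_\pi. \tag{A.1}$$

A path in $\mathcal B$ either has length $k_0+1$ or violates (3.3) at its last step. In both cases it contributes at most $C\eta b^{-|\nu|}$. There are at most $(\log n)^C$ such paths for each value of $x_k$, and (A.1) makes the sum over $x_k>C\log n$ negligible. The bias is therefore at most $C(\log n)^C\eta b^{-|\nu|}$.

**Step 2: variance of one path.** For fixed $g\in L_2$, Plancherel's identity gives

$$\int\|\Delta_x[\check\varphi_z(\cdot-u)g]\|_2^2\,du=C\iint\varphi_x(\xi+\xi')^2\varphi_z(\xi)^2|\mathcal Fg(\xi')|^2\,d\xi\,d\xi'\le Ch_{\min(x,z)}^{-d}\|g\|_2^2,$$

where $\mathcal F$ is the Fourier transform. Since $f$, $X$ and $\Omega$ are bounded,

$$E\|\Delta_x[(\Delta_z\hat\gamma^{(j)})g]\|_2^2\le C2^{d\min(x,z)}\|g\|_2^2.$$

Put $q_j=\min(x_j,z_j)$ and $V_\pi=\prod_j2^{dq_j}$. By iteration, $E\|\hat W_{\pi|j}\|_2^2\le CV_\pi\|\psi\|_2^2$ for all $j$.

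Set $g_k=\chi_0\Omega\Gamma a$ and $g_{j-1}=(\Delta_{z_j}\gamma)^T\Delta_{x_j}g_j$. These functions are bounded, and

$$\hat T_\pi-E\hat T_\pi=\{\hat T_\pi-\langle g_k,\hat W_\pi\rangle\}+\sum_{j=1}^k\{\langle g_j,\hat W_{\pi|j}\rangle-\langle g_{j-1},\hat W_{\pi|j-1}\rangle\}.$$

Given the earlier subsamples, each difference is a centered average of $n_1$ independent terms. In the first difference, these terms have second moment at most $C\|\hat W_\pi\|_2^2$. In the $j$th summand they are bounded, before centering, by $C(|\check\varphi_{z_j}|*|\hat W_{\pi|j-1}|)(U_i)$. Young's inequality yields

$$\operatorname{Var}(\hat T_\pi)\le CV_\pi\,n^{-1}b^{-d-2|\nu|}. \tag{A.2}$$

**Step 3: bounding $V_\pi$.** Define $\lambda(x)$ by $h_x=\eta^{\lambda(x)}$, and put $\bar\lambda(x)=\lambda(x)1\{x>0\}$. Every step of a path satisfies

$$\bar\lambda(z_j)\ge\bar\lambda(q_j)+\{\lambda(x_{j-1})-\lambda(x_j)\}_+-C/\log n.$$

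This is clear if $x_{j-1}\le x_j+3$. Otherwise $z_j\ge x_{j-1}-3>x_j=q_j$, which again gives the inequality.

Summing over steps and using (3.3), we obtain, for a retained path and each $j$ with $q_j>0$,

$$(\beta-t)\lambda(x_j)+t\max_{i\le j}\lambda(x_i)+t\sum_{i\le j}\bar\lambda(q_i)\le1+C/\log n. \tag{A.3}$$

Let $y_1\ge\dots\ge y_K$ be the positive values among the $\bar\lambda(q_j)$.

If $\beta\ge t$, apply (A.3) at the latest of the steps that supply $y_1,\dots,y_k$. This gives (2.2) with right side $1+C/\log n$. If $\beta<t$, apply (A.3) at the last step with $q_j>0$. This gives $\beta y_1+t\sum_jy_j\le1+C/\log n$.

In either case $\sum_jy_j\le\Lambda_K+C/\log n$. Since $r_*\le r_K$,

$$V_\pi=n^{-K}\eta^{-d\sum_jy_j}\le Cn^{-K+r_*d\Lambda_K}\le Cnb^d\eta^2. \tag{A.4}$$

By (A.2), each $\hat T_\pi$ has variance at most $C\eta^2b^{-2|\nu|}$. Summing the standard deviations proves the first assertion.

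**Step 4: the oracle phase.** If $\beta+t\ge s_0$, then $h_0^{\beta+t}\le\eta$. A retained path therefore has no step with both $x_j>0$ and $z_j>0$. All its entries are at most $3k_0+3$, so the number of retained paths is bounded.

For all large $x$, a path in $\mathcal B$ with $x_k=x$ has $|z_k-x|\le3$. By (A.1), it contributes at most $C\eta b^{-|\nu|}2^{-x(\beta+t)}$. These terms are summable, and no logarithm occurs. ∎

### A3. Proof of Theorem 2

Put $\eta=n^{-r}$. Let $Q$ be a dyadic cube containing $u_0$, with side $b\asymp\eta^{1/s}$. Round $h_0$ to a dyadic number, and define $h_j,\lambda,\bar\lambda$ as before. Let $E_j$ average over dyadic cubes of side $h_j$, and set $D_0=E_0$ and $D_j=E_j-E_{j-1}$.

For $\mathbf j\in\{0,1,\dots\}^p$, let $y_0\ge\dots\ge y_{p-1}$ be the ordered values of $\bar\lambda(j_i)$. Let $\mathcal A$ consist of the $\mathbf j$ satisfying

$$\min(\beta,t)y_0+(\beta-t)_+y_k+t(y_1+\dots+y_k)\le1\qquad(1\le k<p). \tag{A.5}$$

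Then $|\mathcal A|\le(\log n)^C$. Let $\phi$ be the vector of monomials in $(u-u_0)/b$ of degree less than $s$. For a vector function $g$, put

$$F_i[g]=(\Gamma_{i1},\dots,\Gamma_{i,p-1},(\Gamma g)_i),$$

$$T[g]=b^{-d}\sum_{\mathbf j\in\mathcal A}\int_Q(E_0\phi)\det(D_{j_1}F_1[g],\dots,D_{j_p}F_p[g]).$$

The map $T$ is linear, and $|T[g]|\le C|\mathcal A|\sup_Q|g|$.

**Step 1: removal of the other coefficients.** Let $a^\circ=(a_1,\dots,a_{p-1},0)^T$. We show that $|T[a^\circ]|\le C(\log n)^C\eta$.

Suppose first that $\beta<t$. The term with index $\mathbf j$ is $O(\eta^{\beta y_0+t(y_1+\dots+y_{p-1})})$. The sum over all $\mathbf j$ is zero, because $\det(F_1[a^\circ],\dots,F_p[a^\circ])=0$. Each term outside $\mathcal A$ is $O(\eta)$, and those with an index above $C\log n$ have negligible sum. This proves the claim.

Suppose that $\beta\ge t$, and consider $g=D_xa^\circ$. Group the indices into classes with the same vector $(\max(j_i,x))_{i\le p}$. Multiplication by $g$ commutes with $E_x$ and with $D_j$ for $j>x$. The determinants in a complete class therefore sum to a determinant whose last column is a linear combination of the others, and this sum is zero.

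Thus only classes that meet both $\mathcal A$ and its complement contribute. There are none if $x=0$. In such a class, a member outside $\mathcal A$ violates (A.5) at some $k$ with $y_k\le\lambda(x)$, since otherwise every member would violate it. For $x\ge1$,

$$\|D_j(\Gamma g)\|_\infty\le Ch_x^{\beta-t}\eta^{t\bar\lambda(j)},\qquad\|D_j\Gamma\|_\infty\le C\eta^{t\bar\lambda(j)}.$$

The determinant of that member is therefore $O(\eta^{(\beta-t)y_k+t\sum_iy_i})=O(\eta)$. Summing over $x\le C\log n$, and using the supremum norm bound for the remainder of $a^\circ$, proves the claim.

**Step 2: the estimating equation.** Define the matrix $M$ by $M\vartheta=T[e_p\phi^T\vartheta]$. The term $\mathbf j=0$ equals $b^{-d}\int_Q\phi\phi^T\det\Gamma+o(1)$, and every other term is $O(h_0^t+h_0/b)$. Hence the smallest singular value of $M$ is at least a constant $c_2>0$. If $\vartheta$ contains the rescaled Taylor coefficients of $a_p$ at $u_0$, Step 1 gives

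$$|T[a]-M\vartheta|\le C(\log n)^C\eta.$$

Estimate the $p$ rows from $p$ disjoint subsamples of size $\lfloor n/p\rfloor$. For row $i$, use the empirical average of $X_{li}(X_{l1},\dots,X_{l,p-1},Y_l)\delta_{U_l}$. This gives an unbiased estimator $\hat T$ of $T[a]$. Replacing $Y_l$ by the entries of $X_{lp}\phi(U_l)$ gives an unbiased estimator $\hat M$.

An entry $\hat F$ of an empirical row satisfies

$$E|D_j\hat F(u)|^2\le C2^{dj},\qquad\operatorname{Var}\Big(\int g\,D_j\hat F\Big)\le C\|g\|_2^2/n.$$

A term whose largest index occurs only once vanishes identically, so we may assume $y_0=y_1$. Replace the rows by their means one at a time, starting with a row of largest index. If $K$ of $y_1,\dots,y_{p-1}$ are positive, the variance of the term is at most

$$C(nb^d)^{-1}n^{-K}\eta^{-d(y_1+\dots+y_K)}.$$

By (A.5), $y_1+\dots+y_K\le\Lambda_K$. Since $r\le r_K$, this variance is at most $C\eta^2$.

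Set $\hat\vartheta=\hat M^{-1}\hat T$ if the smallest singular value of $\hat M$ is at least $c_2/2$, and $\hat\vartheta=0$ otherwise. Chebyshev's inequality and the preceding bounds give $E|\hat\vartheta-\vartheta|^2\le C(\log n)^C\eta^2$. The result follows from $\partial^\nu a_p(u_0)=\nu!\,b^{-|\nu|}\vartheta_\nu$. ∎

### A4. Proof of Theorem 3

We use Le Cam's two-prior bound [16]. If the target takes two fixed values at distance $\omega$ under two priors, and the two mixture laws have total variation distance at most $1/2$, then $\mathcal R_n\ge\omega^2/16$.

Fix a smooth compactly supported $B$ with $\partial^\nu B(0)\ne0$. Put $r=r_K$ and $b=n^{-r/s}$.

For $K=0$, let $X$ be uniform on the standard basis and independent of the uniform $U$. Take $Y=\pm1$, and compare $a=0$ with $a=cb^sB\{(\cdot-u_0)/b\}e_p$. The Kullback–Leibler divergence is at most $Cc^2nb^{2s+d}=Cc^2$, which proves this case.

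Now let $K\ge1$, and let $y$ attain $\Lambda_K$. Put

$$\ell_j=n^{-ry_j},\qquad\ell=\ell_K,\qquad\eta=n^{-r}(\log n)^{-K-2},\qquad N=\lceil\log_2n\rceil.$$

Since $y_K\ge\Lambda_K-\Lambda_{K-1}$,

$$rdy_K-1\ge K(1-r_K/r_{K-1})>0,\qquad\sum_{j=1}^K(rdy_j-1)=1-r_K/r_0. \tag{A.6}$$

Thus $n\ell^d\le n^{-c}$ and $\ell_1\le\dots\le\ell_K\le b$. By (2.2) and (2.3),

$$\ell_k^\beta\,\ell_1^t\prod_{j<k}\ell_j^t\ge n^{-r}\quad(1\le k\le K),\qquad n^{1-2r}b^d\prod_{j=1}^K(n\ell_j^d)=1. \tag{A.7}$$

Fix an integer $R>K$ such that $n(n\ell^d)^R\to0$.

**Step 1: a submodel.** A *patch* is an open cube $Q$ of side $2\ell$ centered on $\ell\mathbb Z^d$. Color the patches with $2^d$ colors so that those of one color are disjoint.

Choose rescaled translates $\zeta_Q,\chi_Q,\tilde\chi_Q$ of fixed smooth functions with values in $[0,1]$, compactly supported in $Q$. We require $\sum_Q\zeta_Q=1$, $\chi_Q=1$ on $\operatorname{supp}\zeta_Q$, and $\tilde\chi_Q=1$ on $\operatorname{supp}\chi_Q$. Put $B_Q=\zeta_QB\{(\cdot-u_0)/b\}$. Only the $O(b^d/\ell^d)$ patches with $B_Q\not\equiv0$ are used.

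Rotate the covariates so that the coefficient vector becomes $\mu$, with $a_p=\mathbf1^T\mu/\sqrt p$. Let $U$ be uniform. For $x$ in a finite set $\mathcal X$ of unit vectors, put

$$P(X=x,Y=\pm1\mid U=u)=\tfrac14w_x(u)G(x,u)\{1\pm x^T\mu(u)\}. \tag{A.8}$$

With the remaining probability, $X=0$ and $Y$ is a fair sign. We will have $1/2\le G\le3/2$, $|\mu|\le1/2$, $w_x\ge c$ and

$$\sum_xw_x(u)xx^T=I/p. \tag{A.9}$$

If $K\le2$, take $\mathcal X=\{e_1,\dots,e_p\}$ and $w_x=1/p$.

If $K\ge3$, assign to each color $m=m_K$ blocks of $K+1$ coordinates, all blocks being disjoint. In each block choose $R$ orthonormal bases, with *labels* $1,\dots,R$. We require any $K$ vectors with distinct labels, together with the all-ones vector of the block, to be linearly independent. Independent uniformly rotated bases have this property almost surely. Let $\mathcal X$ consist of all these vectors and the unused coordinate vectors, and give the latter weight $1/p$.

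For each patch $Q$ and each block of its color, draw independently a vector $\theta$ uniformly from $\{\theta:\sum_{j=1}^R\theta_j=1,\ \min_j\theta_j\ge1/(2R)\}$. For $x$ with label $j$ in that block, set

$$w_x(u)=p^{-1}\{R^{-1}+\tilde\chi_Q(u)(\theta_j-R^{-1})\},\qquad u\in Q.$$

Outside the patches of that color, set $w_x=1/(pR)$. Then (A.9) holds for every value of these variables, and $\|w_x\|_{C^t}\le C\ell^{-t}$.

**Step 2: shifts that nearly vanish on the observations.** Fix a patch $Q$ and a list $(u_i,x_i)_{i\le k}$ in $Q\times\mathcal X$, with $k\le R$. Put $\kappa_0=\kappa_K=1$. For $0<j<K$, let $\kappa_j(u)=E\cos(\xi^Tu/\ell_j)$, where $\xi$ is uniform on $[-1,1]^d$. Then $\kappa_j$ is even, $\kappa_j(0)=1$ and $\int\kappa_j^2\le C\ell_j^d$.

A *shift* is a function of the form

$$\alpha(u)=\eta B_Q(u)\sum_{j=0}^K\ \sum_{(i_1,\dots,i_j)}v_j(x_{i_1},\dots,x_{i_j})\,\kappa_j(u-u_{i_j})\prod_{l=1}^j\chi_Q(u_{i_l})\prod_{l=1}^{j-1}\kappa_l(u_{i_{l+1}}-u_{i_l}). \tag{A.10}$$

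All tuple sums are over distinct indices, and the term $j=0$ is $v_0$. The vectors $v_j\in\mathbb R^p$ do not depend on $n$, and they satisfy $\mathbf1^Tv_0=1$ and $\mathbf1^Tv_j=0$ for $j\ge1$. Define

$$H_1=\sum_{(i_1,\dots,i_{K+1})}\prod_{l=1}^{K-1}|\kappa_l(u_{i_{l+1}}-u_{i_l})|,\qquad H=H_1+1\{K\ge3,\ k\ge2m\}.$$

We construct finitely many shifts $\alpha_\iota$ and bounded weights $\omega_\iota$, with $\sum_\iota\omega_\iota=1$, such that every list satisfies

$$\Big|E_\theta\Big[\omega_\iota\prod_iw_{x_i}(u_i)\Big]\Big|\ \max_i|x_i^T\alpha_\iota(u_i)|\le C\eta H. \tag{A.11}$$

The weights depend only on the $\theta$'s of $Q$, and $E_\theta$ integrates those variables.

For $K\le2$, use one shift with weight one. Take $v_0=e_1$ and $v_1(e_1)=e_2-e_1$. If $K=2$, also take

$$v_2(e_1,e_2)=e_3-e_2,\qquad v_2(e_1,e_1)=(e_1-e_3)/2.$$

All other values are zero. At a point with $B_Q(u_i)\ne0$, we have $\chi_Q(u_i)=1$. Substitution shows that all terms of $x_i^T\alpha(u_i)$ cancel, except those with $K$ indices different from $i$. This proves (A.11).

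For $K\ge3$, construct a shift $\alpha_\iota$ in each block $\iota=1,\dots,m$ of the color of $Q$. Let $v_0$ be a coordinate vector of the block. For vectors $x_1,\dots,x_j$ of that block with distinct labels, $j\le K$, choose $g$ in the block with

$$\mathbf1^Tg=x_1^Tg=\dots=x_{j-1}^Tg=0,\qquad x_j^Tg=1.$$

Set $v_j(x_1,\dots,x_j)=-\{x_j^Tv_{j-1}(x_1,\dots,x_{j-1})\}g$. For other arguments set $v_j=0$.

Suppose that the points of this block lying in $\operatorname{supp}\chi_Q$ have distinct labels. In $x_i^T\alpha_\iota(u_i)$, a tuple containing $i$ before its last position contributes zero. A tuple ending in $i$ cancels the tuple obtained by deleting $i$. Only tuples of length $K$ that avoid $i$ remain. Points of other blocks are orthogonal to $\alpha_\iota$. Hence $\max_i|x_i^T\alpha_\iota(u_i)|\le C\eta H_1$.

The weights remove repeated labels. On the hyperplane $\sum_j\theta_j=1$, a polynomial $P$ of degree at most $R$ has a unique homogeneous representative of degree $R$. Let $F(P)$ be its coefficient of $\theta_1\cdots\theta_R$, divided by $R!$. Then $F(P)=0$ if $P$ is divisible by some $\theta_j^2$, and $F(P)=EP(\theta)$ if $\deg P\le1$.

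By finite-dimensional duality, there is a polynomial $\Phi$ with $E\{\Phi(\theta)P(\theta)\}=F(P)$ for all such $P$. Let $\Phi_\iota$ be its value in block $\iota$, and put

$$\omega_\iota=\Phi_\iota\prod_{\iota'<\iota}(1-\Phi_{\iota'})\quad(1\le\iota\le m),\qquad\omega_0=\prod_{\iota=1}^m(1-\Phi_\iota),\qquad\alpha_0=\alpha_1.$$

These weights sum to one, and the expectation in (A.11) factors over blocks. For $\iota\ge1$, it vanishes unless the labels in block $\iota$ are distinct on $\operatorname{supp}\chi_Q$. For $\iota=0$, it vanishes unless each block contains at least two points, which requires $k\ge2m$. Since $|\alpha_0|\le C\eta$, (A.11) follows.

**Step 3: representing a shift by a signed measure.** A shift depends on the observed list, so it is not itself a parameter of the model. We now reproduce its effect by a measure that does not depend on the list.

Consider pairs $(G,\mu)$ with $\mathbf1^T\mu=0$, composed by $(G,\mu)(G',\mu')=(GG',\mu+\mu')$. Write $*$ for the resulting convolution and $\mathsf e$ for the point mass at $(1,0)$. All pairs below are indexed by finite lists of real parameters, and the measures may be defined on these lists.

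Fix a shift $\alpha$ and put $\bar\alpha=\alpha-\eta B_Qe_1$, so that $\mathbf1^T\bar\alpha=0$. For a given list, write $[\mu]=(x_i^T\mu(u_i))_{i\le k}$. We construct a signed measure $\mathsf D$ such that

$$\int\prod_iG(x_i,u_i)\,P([\mu])\,d\mathsf D=[\bar\alpha]^T\nabla P(0) \tag{A.12}$$

for every list with $k\le R$ and every polynomial $P$ of degree at most $R$.

For $0<l<K$ and an independent uniform phase $\tau$,

$$\kappa_l(u-u')=2E\{\cos(\xi^Tu/\ell_l+\tau)\cos(\xi^Tu'/\ell_l+\tau)\}.$$

Using this identity and fixing the arguments of $v_j$, we write $\bar\alpha$ as a finite sum of averages of terms

$$\eta\,\psi(u)\sum_{(i_1,\dots,i_j)}\prod_{l=1}^j\phi_l(x_{i_l},u_{i_l}).$$

Here $\psi$ and the $\phi_l$ are supported in $Q$ and do not depend on the list, and $\mathbf1^T\psi=0$. For each $q\ge0$, their derivatives of order $q$ are $O(\ell_j^{-q})$ for $\psi$ and $O(\ell_{\max(l-1,1)}^{-q})$ for $\phi_l$. When $j=0$, read $\ell$ for $\ell_j$.

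For a small constant $c_0$, put

$$\tilde\psi=c_0N^{-1}\ell_j^\beta\psi,\qquad\tilde\phi_l=c_0N^{-1}\ell_{\max(l-1,1)}^t\phi_l.$$

Then

$$\|\tilde\psi\|_{C^\beta}+\|\tilde\phi_l\|_{C^t}+\ell^{-t}\|\tilde\phi_l\|_\infty\le Cc_0/N. \tag{A.13}$$

By Lagrange interpolation, there is a finitely supported signed measure $\varrho$ on $[-1,1]$ that maps each polynomial of degree at most $R$ to its derivative at zero. Push $\varrho^{\otimes(j+1)}$ forward under

$$(z_0,\dots,z_j)\mapsto\Big(1+\sum_{l=1}^jz_l\tilde\phi_l,\ z_0\tilde\psi\Big). \tag{A.14}$$

For this measure, the left side of (A.12) equals

$$[\tilde\psi]^T\nabla P(0)\sum_{(i_1,\dots,i_j)}\prod_l\tilde\phi_l(x_{i_l},u_{i_l}).$$

Multiply the measure by $\eta(N/c_0)^{j+1}\ell_j^{-\beta}\prod_l\ell_{\max(l-1,1)}^{-t}$, which is $O(1/\log n)$ by (A.7). Averaging and summing gives (A.12), with total variation norm $\|\mathsf D\|\le C/\log n$.

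Set $\mathsf S=\sum_{j=0}^R\mathsf D^{*j}/j!$. Apply (A.12) repeatedly to translates of $P$ and of its derivatives. Taylor's formula gives

$$\int\prod_iG(x_i,u_i)\,P([\mu])\,d\mathsf S=P([\bar\alpha]). \tag{A.15}$$

The empty list shows that $\mathsf S$ has total mass one. Also $\|\mathsf S-\mathsf e\|\to0$.

**Step 4: two probability priors.** Let $\mathsf S_\iota$ correspond to $\alpha_\iota$, and put

$$\Theta=\sum_\iota\|\omega_\iota\|_\infty|\mathsf S_\iota-\mathsf e|.$$

Then $\|\Theta\|\le1/2$ for large $n$. With $Z=\sum_{j=0}^N\|\Theta\|^j$, define

$$\Pi_0=Z^{-1}\sum_{j=0}^N\Theta^{*j},\qquad\Pi_1(\cdot\mid\theta)=\Pi_0+Z^{-1}\sum_{j=0}^{N-1}\Theta^{*j}*\sum_\iota\omega_\iota(\theta)(\mathsf S_\iota-\mathsf e).$$

Both have mass one, and $\Pi_1\ge Z^{-1}\mathsf e\ge0$. They are therefore probability measures. Moreover,

$$\Big\|\Pi_1(\cdot\mid\theta)-\sum_\iota\omega_\iota(\theta)\,\Pi_0*\mathsf S_\iota\Big\|\le2^{-N}\le1/n. \tag{A.16}$$

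In *state 0*, patch $Q$ draws $(G_Q,\mu_Q)$ from $\Pi_0$. In *state 1*, it draws this pair from $\Pi_1(\cdot\mid\theta)$ and adds $\eta B_Qe_1$ to $\mu_Q$. Different patches are independent. Use $G=\prod_QG_Q$ and $\mu=\sum_Q\mu_Q$ in (A.8). The two priors put all patches in state 0 and all patches in state 1, respectively.

Each drawn pair is a composition of at most $NR$ pairs (A.14), and each point lies in at most $2^d$ patches. By (A.13),

$$\|G-1\|_{C^t}+\ell^{-t}\|G-1\|_\infty+\|\mu\|_{C^\beta}\le Cc_0+o(1).$$

By (A.9),

$$\Gamma=\frac{I}{2p}+\frac12\sum_xw_x\{G(x,\cdot)-1\}xx^T.$$

The product inequality $\|gg'\|_{C^t}\le C(\|g\|_\infty\|g'\|_{C^t}+\|g\|_{C^t}\|g'\|_\infty)$ now gives (A2) if $c_0$ is small.

Under the first prior $a_p=0$. Under the second, $a_p=p^{-1/2}\eta B\{(\cdot-u_0)/b\}$, whose $C^s$ norm tends to zero. Thus both priors are supported on (A1)–(A3), and their target values differ by $c\eta b^{-|\nu|}$.

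**Step 5: distance between the mixtures.** Change the states one color at a time. It suffices to show that each of these $2^d$ changes has total variation distance $o(1)$. Condition on $U_1,\dots,U_n$ and on all variables of the other colors. Observations in different patches of the current color are then independent, and the remaining observations are unaffected.

With probability at least $1-Cn(n\ell^d)^R\to1$, no patch contains more than $R$ points. Consider a patch with $1\le k\le R$ points and an outcome in which all $x_i\ne0$.

Apply (A.15) and (A.16) to (A.8). Up to an error $O(1/n)$, state 1 replaces $[\mu]$ by $[\mu]+[\alpha_\iota]$ with weight $\omega_\iota$, and leaves the design factors as in state 0. By (A.11), the two probabilities of the outcome differ by at most

$$C(\eta H+1/n). \tag{A.17}$$

The same bound holds if some $x_i=0$. Indeed, the probability of $X=0$ is one minus the sum of the probabilities (A.8). Expanding expresses the difference through nonzero sublists, and $H$ does not increase on passing to a sublist.

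Every outcome in the patch has probability at least $c$. Its Kullback–Leibler divergence is therefore at most $C(\eta^2H^2+n^{-2})$. Counting tuples and integrating along each chain gives

$$E(H_1^2\,1\{k\le R\})\le Cn^{K+1}\ell^{2d}\prod_{j<K}\ell_j^d=Cn\ell^d\prod_{j=1}^K(n\ell_j^d).$$

For $K\ge3$, we have $P(k\ge2m)\le C(n\ell^d)^{2m}$, which obeys the same bound by (4.1) and (A.6).

There are $O(b^d/\ell^d)$ patches of the current color, and at most $n$ of them are nonempty. On the event that none contains more than $R$ points, the expected total divergence is at most

$$C\eta^2nb^d\prod_{j=1}^K(n\ell_j^d)+C/n=C(\log n)^{-2K-4}+C/n,$$

by (A.7). Pinsker's and Jensen's inequalities show that the total variation distance tends to zero. Le Cam's bound gives $\mathcal R_n\ge c\eta^2b^{-2|\nu|}$, as claimed. ∎

## References

1. T. Hastie, R. Tibshirani, Varying-coefficient models, *J. Roy. Statist. Soc. Ser. B*, **55** (1993), 757–796.
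2. J. Fan, W. Zhang, Statistical estimation in varying coefficient models, *Ann. Statist.*, **27** (1999), 1491–1518.
3. J. Huo, M. Wang, X. Zhou, Nonparametric estimation of coefficient function derivatives in varying coefficient models, AIMS Press, 2025.
4. Y. Liu, K. De Brabanter, Smoothed nonparametric derivative estimation using weighted difference quotients, *J. Mach. Learn. Res.*, **21** (2020), 1–45.
5. C. J. Stone, Optimal rates of convergence for nonparametric estimators, *Ann. Statist.*, **8** (1980), 1348–1360.
6. O. Klopp, M. Pensky, Sparse high-dimensional varying coefficient model: nonasymptotic minimax study, *Ann. Statist.*, **43** (2015), 1273–1299.
7. E. H. Kennedy, S. Balakrishnan, J. M. Robins, L. Wasserman, Minimax rates for heterogeneous causal effect estimation, *Ann. Statist.*, **52** (2024), 793–816.
8. Z. Gao, Y. Han, Minimax optimal nonparametric estimation of heterogeneous treatment effects, arXiv:2002.06471, 2020.
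9. Y. Hou, Z. Li, Minimax rates for pointwise CATE estimation: the role of design smoothness, arXiv:2610.18623, 2026.
10. J. M. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections*, **2** (2008), 335–421.
11. J. M. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, A. van der Vaart, Minimax estimation of a functional on a structured high-dimensional model, *Ann. Statist.*, **45** (2017), 1951–1987.
12. G. Kerkyacharian, D. Picard, Estimating nonquadratic functionals of a density using Haar wavelets, *Ann. Statist.*, **24** (1996), 485–507.
13. H. Bahouri, J.-Y. Chemin, R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.
14. P. M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170, 2026.
15. G. J. Kerns, G. J. Székely, De Finetti's theorem for abstract finite exchangeable sequences, *J. Theoret. Probab.*, **19** (2006), 589–608.
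16. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
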